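# Exact Damping Thresholds for the Super-Spacey Random Surfer on Sparse Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor spectral co-clustering is built on the stationary vector of the super-spacey random surfer. Wu, Benson, and Gleich proved that this vector is unique, and that a fixed-point iteration finds it, when the tensor has $m$ modes and the damping parameter satisfies $\alpha<1/(2m-1)$. A reduction to multilinear PageRank gives $\alpha<1/m$. We determine the exact worst-case threshold for every $m\ge3$ and every sparsity profile, which is a list of upper bounds on the density of non-zero columns. Below the threshold, the solution is unique, the iteration converges geometrically from every start, and the occupation vector of the surfer converges almost surely. Above it, uniqueness fails for some symmetric tensor with uniform teleportation. The threshold is $1/m$ when no sparsity is assumed. For three-mode tensors whose maximum degree is a vanishing fraction of the dimension, it tends to $4/5$, and the corresponding limit for uniqueness on symmetrized rectangular tensors is $6/7$. In the same sparse limit, the iteration started at the teleportation vector converges for every fixed $\alpha<1$.

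## 1. Introduction

Spectral methods cluster data by studying a random walk on it. For higher-order data, the General Tensor Spectral Co-clustering (GTSC) method of Wu, Benson, and Gleich [12] uses the super-spacey random surfer. With probability $\alpha$, this surfer tries to follow a column of the data tensor, and it returns to a state from its history if that column is zero. Otherwise it teleports. Every cut that GTSC makes depends on the stationary vector of this process, which solves a polynomial equation.

The theory for this equation is far from its use. Theorem 3.1 of [12] gives uniqueness and convergence for $\alpha<1/(2m-1)$, which is $1/5$ for three modes. The experiments in that paper use $\alpha=0.8$ and report convergence even at $0.95$. Results on multilinear PageRank [5] raise the guarantee to $1/m$, but the contraction argument behind them stops there. In fact, on every non-zero three-mode co-clustering instance, the iteration map fails to be a 1-norm contraction once $\alpha\ge1/3$ (Observation 1).

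Here we use the sparsity that the model was designed for. On a sparse tensor, the iterates are forced into a region where they contain a large multiple of the teleportation vector. In that region, derivatives shrink along orbits even when single steps expand them. The resulting conditions depend only on the pattern of non-zeros, and they are optimal for each sparsity profile.

We make the following contributions.

- For each profile we give two explicit thresholds, $\alpha_{\rm glob}\le\alpha_{\rm loc}$. Below $\alpha_{\rm glob}$, the solution is unique and attracts every start. Below $\alpha_{\rm loc}$, the same holds in a region around the teleportation vector. The rates do not depend on the dimension (Theorem 3.1).
- We show that neither threshold can be raised, even for symmetric tensors with uniform teleportation (Theorem 3.2).
- We prove that the stochastic process itself converges almost surely below $\alpha_{\rm glob}$ (Theorem 3.3).
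- We evaluate the thresholds for sparse tensors. In particular, the choice $\alpha=0.8$ with uniform teleportation gives uniqueness and global convergence on every three-mode co-clustering instance of dimension $n$ and maximum degree below $n/49$ (Section 4).

## 2. The Super-Spacey Random Surfer

We begin with the model of [12] and then explain how far contraction arguments reach.

### 2.1 Preliminaries and Notation

Throughout, $m\ge3$, $d=m-1$, $0<\alpha<1$, and $\beta=(1-\alpha)/\alpha$. We write $\|\cdot\|$ for the 1-norm, $e$ for the all-ones vector, $e_j$ for a coordinate vector, and $\Delta$ for the probability simplex in $\mathbb R^n$.

Let $T$ be a non-negative square tensor with $m$ modes. A tuple $J=(j_1,\dots,j_d)$ is *feasible* if the column $T_{:,J}$ is non-zero. The transition tensor $P$ is obtained by normalizing each feasible column to sum to one. Set
$$P(x^1,\dots,x^d)=\sum_J P_{:,J}\,x^1_{j_1}\cdots x^d_{j_d},\qquad F(x^1,\dots,x^d)=e^TP(x^1,\dots,x^d).$$
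We abbreviate $Px^d=P(x,\dots,x)$ and $r(x)=F(x,\dots,x)$. For $x\in\Delta$, the number $r(x)$ is the probability that $d$ independent draws from $x$ form a feasible tuple.

Co-clustering embeds a rectangular tensor in a square one and symmetrizes it. The result is *$m$-partite*: the indices fall into $m$ groups, and every non-zero entry has one index in each group.

### 2.2 The Process and Its Stationary Equation

Fix a teleportation vector $v\in\Delta$. The surfer visits states $X_0,X_1,\dots$ and has occupation vector
$$w_t=\frac{1}{n+t}\Big(e+\sum_{i=1}^te_{X_i}\Big).$$
With probability $1-\alpha$, it draws $X_{t+1}$ from $v$. Otherwise it forms $J$ from $X_t$ followed by $d-1$ independent draws from $w_t$. It then draws $X_{t+1}$ from $P_{:,J}$ if $J$ is feasible, and from $w_t$ if not.

The stationary equation is $f(x)=x$ with $x\in\Delta$, where
$$f(x)=\alpha Px^d+\alpha(1-r(x))\,x+(1-\alpha)v. \tag{1}$$
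Equivalently, $(\beta+r(x))x=Px^d+\beta v$. The fixed-point iteration is $x_{k+1}=f(x_k)$.

### 2.3 The Limit of Contraction Arguments

Define a stochastic tensor with $m+1$ modes by $Q_{i,J,l}=P_{i,J}$ for feasible $J$, and $Q_{i,J,l}=\mathrm{Ind}\{i=l\}$ otherwise. On $\Delta$ we have $f(x)=\alpha Qx^m+(1-\alpha)v$. Gleich, Lim, and Yu [5, Theorem 4.3] show that such an equation has a unique solution when $\alpha<1/m$. We take this as the bound to beat.

**Observation 1.** *Let $T$ be a non-zero, symmetric, 3-partite tensor. The 1-norm Lipschitz constant of $f$ on $\Delta$ is at least $3\alpha$.*

To see this, take a feasible pair $(j,k)$, and let $x=e_j$ and $\xi=e_k-e_j$. Then $f'(x)\xi=\alpha(e_k-3e_j+2P_{:,j,k})$. Since $P_{j,j,k}=0$, this vector has norm $3\alpha\|\xi\|$.

## 3. Exact Thresholds

We now define a measure of sparsity, derive two thresholds from it, and state the main results.

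### 3.1 Sparsity Profiles

**Definition (Profile).** Let $0<\delta_0\le\delta_1\le\dots\le\delta_d=1$. The pair $(T,v)$ *has profile* $(\delta_0,\dots,\delta_d)$ if the following holds for each $k$. Whenever any $k$ entries of $J$ are fixed and the others are drawn independently from $v$, the tuple $J$ is feasible with probability at most $\delta_k$.

Every instance has profile $(1,\dots,1)$. For a symmetric three-mode tensor, call the number of $k$ with $(j,k)$ feasible the *degree* of $j$. With uniform $v$, the number $\delta_0$ bounds the fraction of non-zero columns, and $\delta_1n$ bounds the maximum degree.

Put $b_k(s)=\binom dk s^k(1-s)^{d-k}$, and define
$$R(s)=\sum_{k=0}^d b_k(s)\delta_k,\qquad B(s)=\sum_{k=0}^{d-1}\binom{d-1}{k}s^k(1-s)^{d-1-k}\delta_{k+1},$$
$$g(s)=\frac{1-s}{s}R(s),\qquad h(s)=d(1-s)B(s).$$
These functions describe $f$ on the sets
$$\Delta_s=\{x\in\Delta: x\ge(1-s)v\},$$
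which grow from $\Delta_0=\{v\}$ to $\Delta_1=\Delta$. The function $g$ controls how far the iterates can stay from $v$, and $h$ controls the growth of perturbations.

For $0<s<1$,
$$\frac{h(s)}{g(s)}=\frac{\sum_k k\,b_k(s)\delta_k}{\sum_k b_k(s)\delta_k}. \tag{2}$$
This is the mean of a distribution on $\{0,\dots,d\}$, and its derivative with respect to $\log(s/(1-s))$ is the variance. So it increases strictly from $0$ to $d$, and there is exactly one $s_c\in(0,1)$ with $g(s_c)=h(s_c)$. The profile is non-decreasing, so $B\ge R$ and $s_c\le1/d\le1/2$. Define
$$\beta_{\rm loc}=\max_{0\le s\le s_c}h(s),\qquad 
\beta_{\rm glob}=\max\Big\{\beta_{\rm loc},\max_{s_c\le s\le1}g(s)\Big\}=\sup_{0<s<1}\min\{g(s),h(s)\}. \tag{3}$$
The thresholds are $\alpha_{\rm loc}=1/(1+\beta_{\rm loc})$ and $\alpha_{\rm glob}=1/(1+\beta_{\rm glob})$.

### 3.2 Uniqueness and Convergence

**Theorem 3.1.** *Let $(T,v)$ have profile $(\delta_0,\dots,\delta_d)$.*

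*(a) If $\alpha<\alpha_{\rm loc}$, then $f$ has exactly one fixed point $x^*$ in $\Delta_{s_c}$. For every $x_0\in\Delta_{s_c}$, and in particular for $x_0=v$,*
$$\|x_k-x^*\|\le2(\alpha/\alpha_{\rm loc})^k\|x_0-x^*\|.$$

*(b) If $\alpha<\alpha_{\rm glob}$, then $x^*$ is the only fixed point in $\Delta$. From every $x_0\in\Delta$, the iteration reaches $\Delta_{s_c}$ within $\lceil\log(1/s_c)/\log(\alpha_{\rm glob}/\alpha)\rceil$ steps, and then converges as in (a).*

(The proof is in Appendix A.)

Since $h(s)\le d(1-s)$ and $h(0)=d\delta_1$, both thresholds are at least $1/m$. They exceed $1/m$ exactly when $\delta_1<1$. The next result shows that the profile can give nothing more.

**Theorem 3.2.** *Fix a profile and $\alpha>\alpha_{\rm glob}$. There is a symmetric non-negative tensor $T$ such that, with uniform $v$, the pair $(T,v)$ has this profile and $f$ has at least two fixed points in $\Delta$. If $\alpha>\alpha_{\rm loc}$, then $T$ can be chosen so that two fixed points lie in $\Delta_{s_c}$.*

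(The proof is in Appendix B. The dimension of $T$ depends on $\alpha$ and the profile.)

### 3.3 Convergence of the Surfer

In [12], equation (1) is derived as a necessary condition for stationarity. Below the threshold, the process does converge to its solution.

**Theorem 3.3.** *Let $(T,v)$ have profile $(\delta_0,\dots,\delta_d)$, and let $\alpha<\alpha_{\rm glob}$. From every initial state, $w_t\to x^*$ almost surely.*

(The proof is in Appendix C.)

## 4. Consequences for the Algorithm

In this section we evaluate the thresholds. Call an instance *$\delta$-sparse* if it has profile $(\delta,\dots,\delta,1)$. For uniform $v$, this means that any $m-2$ entries of $J$ can be completed to a feasible tuple in at most $\delta n$ ways. Let
$$c_m=\max_{0\le s\le1}s^{d-1}(1-s)=\frac{(m-2)^{m-2}}{(m-1)^{m-1}},\qquad\lambda_m=\frac{m!}{m^{m-1}}.$$
The proofs for this section are in Appendix D.

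### 4.1 Square Tensors

**Corollary 4.1.** *For $\delta$-sparse instances with $m$ fixed and $\delta\to0$,*
$$\alpha_{\rm glob}=\frac1{1+c_m}-O\big(\delta^{(m-2)/(m-1)}\big),\qquad\alpha_{\rm loc}=1-O\big(\delta^{(m-2)/(m-1)}\big).$$
*For $m=3$ and $\delta\le1/4$, we have $\alpha_{\rm loc}=(1+\sqrt\delta)/(1+3\sqrt\delta)$.*

Thus, for three modes, the iteration started at $v$ converges at $\alpha=0.8$ when $\delta<1/49$. It converges at $\alpha=0.95$ when $\delta<1/1369$.

### 4.2 Rectangular Tensors and Co-clustering

Symmetrized rectangular tensors cannot concentrate all their mass on feasible tuples, and this raises the threshold further.

**Corollary 4.2.** *(a) For each $\alpha<1/(1+\lambda_mc_m)$, there is a $\delta>0$ such that every $\delta$-sparse $m$-partite instance has a unique fixed point, to which the iteration converges geometrically from every start.*

*(b) For $m=3$ and $\alpha=0.8$, any $\delta<1/49$ will do.*

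*(c) For each $\alpha>1/(1+\lambda_mc_m)$ and each $\delta>0$, some $\delta$-sparse symmetric $m$-partite instance with uniform $v$ has more than one fixed point.*

**Table 1.** Thresholds on $\alpha$ for uniqueness and global convergence. The last two columns are limits as $\delta\to0$. None of the last three columns can be raised.

| $m$ | Wu et al. [12] | No sparsity assumed | Sparse | Sparse, $m$-partite |
|---|---|---|---|---|
| 3 | 1/5 | 1/3 | 4/5 | 6/7 |
| 4 | 1/7 | 1/4 | 27/31 | 18/19 |
| 5 | 1/9 | 1/5 | 256/283 | 4000/4081 |

The earlier bounds tend to zero as the number of modes grows, while the sparse thresholds tend to one.

## 5. Related Work

The closest results are Theorem 3.1 of [12] and the multilinear PageRank theorem of Gleich, Lim, and Yu [5]. Li and Ng [7] and Li, Liu, Ng, and Vong [6] give uniqueness conditions in terms of the entries of a stochastic tensor. Fasino and Tudisco [4] compute the best 1-norm Lipschitz constant of a three-mode stochastic tensor, and use their coefficients to prove convergence of iterations and of processes with memory. Such entrywise conditions can be better than ours on a particular dense tensor. Observation 1 shows that a global 1-norm contraction cannot give the results of Section 4.

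Benson, Gleich, and Lim [3] study the spacey random walk through Benaïm's differential equation for vertex-reinforced walks [1]. Appendix C uses this standard reduction [1, 2]. The new part there is the global stability of the equation up to $\alpha_{\rm glob}$.

We also borrow several general ideas. Lemma A.2 is a form of Dobrushin's bound for stochastic matrices (see [4]). Measuring derivatives in a norm that changes along the orbit is the method of contraction analysis [8]. A scalar recursion for total mass appears in Meini and Poloni's work on multilinear PageRank [9]. The constant $\lambda_m$ is a Lagrangian bound in the style of Motzkin and Straus [10], and the symmetrization used for co-clustering is due to Ragnarsson and Van Loan [11].

## 6. Conclusion

We found the exact worst-case damping threshold of the super-spacey random surfer for every sparsity profile. Below it, one vector is the unique solution, the limit of the iteration, and the almost sure limit of the occupation vector. For sufficiently sparse co-clustering instances, our guarantees cover the damping value used in GTSC.

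Some questions remain. We do not decide what happens exactly at the thresholds, and we do not prove convergence of the stochastic process in the additional range of Corollary 4.2. We have also not measured the profiles of the datasets in [12]. Indices of very high degree, such as stop words, make $\delta_1$ large, and Theorem 3.2 shows that handling them requires information beyond the profile.

## References

[1] M. Benaïm. Vertex-reinforced random walks and a conjecture of Pemantle. *Ann. Probab.*, 25, 1997.

[2] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[3] A. R. Benson, D. F. Gleich, and L.-H. Lim. The spacey random walk: a stochastic process for higher-order data. *SIAM Rev.*, 59, 2017.

[4] D. Fasino and F. Tudisco. Ergodicity coefficients for higher-order stochastic processes. arXiv:1907.04841.

[5] D. F. Gleich, L.-H. Lim, and Y. Yu. Multilinear PageRank. *SIAM J. Matrix Anal. Appl.*, 36, 2015.

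[6] W. Li, D. Liu, M. K. Ng, and S.-W. Vong. The uniqueness of multilinear PageRank vectors. *Numer. Linear Algebra Appl.*, 24, 2017.

[7] W. Li and M. K. Ng. On the limiting probability distribution of a transition probability tensor. *Linear Multilinear Algebra*, 62, 2014.

[8] W. Lohmiller and J.-J. E. Slotine. On contraction analysis for non-linear systems. *Automatica*, 34, 1998.

[9] B. Meini and F. Poloni. Perron-based algorithms for the multilinear PageRank. arXiv:1704.08072.

[10] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 17, 1965.

[11] S. Ragnarsson and C. F. Van Loan. Block tensors and symmetric embeddings. *Linear Algebra Appl.*, 438, 2013.

[12] T. Wu, A. R. Benson, and D. F. Gleich. General tensor spectral co-clustering for higher-order data. arXiv:1603.00395, 2016.

## Appendix A. Proof of Theorem 3.1

Let $H(s_1,\dots,s_d)=\mathbb E\,\delta_K$, where $K$ is a sum of independent Bernoulli variables with means $s_1,\dots,s_d$. The function $H$ is symmetric, takes values in $[0,1]$, and is affine and non-decreasing in each argument. Also $R(s)=H(s,\dots,s)$ and $B(s)=H(1,s,\dots,s)$.

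**Lemma A.1.** *If $x^l\in\Delta_{s_l}$ for each $l$, then $F(x^1,\dots,x^d)\le H(s_1,\dots,s_d)$.*

*Proof.* Write $x^l=(1-s_l)v+s_ly^l$ with $y^l\in\Delta$. Draw $j_l$ from $y^l$ with probability $s_l$, and from $v$ otherwise. Condition on the $K$ positions drawn from the $y^l$ and on their values. The tuple is then feasible with probability at most $\delta_K$. ∎

**Lemma A.2.** *Let $A$ be a non-negative matrix with column sums at most $\mu$. If $x\in\Delta$ and $e^T\xi=0$, then $\|A\xi-(e^TA\xi)x\|\le\mu\|\xi\|$.*

*Proof.* The vector in question equals $[A+x(\mu e^T-e^TA)]\xi$. The matrix in brackets is non-negative with column sums $\mu$. ∎

**An invariant region.** For $x\in\Delta_s$, put
$$s^+=\alpha\big[1-(1-r(x))(1-s)\big].$$
By (1), $f(x)\ge[\alpha(1-r(x))(1-s)+1-\alpha]v=(1-s^+)v$, so $f(x)\in\Delta_{s^+}$. Lemma A.1 gives $r(x)\le R(s)$. Hence, for $s>0$,
$$s^+-s=\alpha r(x)(1-s)-(1-\alpha)s\le\alpha s\,(g(s)-\beta). \tag{4}$$

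Assume $\beta>\beta_{\rm loc}$. Then $g(s_c)=h(s_c)<\beta$, so $s^+\le s_c$ when $s=s_c$. For fixed $x$, the value $s^+$ is non-decreasing in $s$, and $\Delta_s\subseteq\Delta_{s_c}$ for $s\le s_c$. Therefore $s\le s_c$ implies $s^+\le s_c$. In particular, $f$ maps $\Delta_{s_c}$ into itself, and Brouwer's theorem gives a fixed point $x^*$ there.

**Derivatives along an orbit.** Let $x\in\Delta_s$ with $s\le s_c$, and let $e^T\xi=0$. Let $A_l\xi$ be $P(x,\dots,\xi,\dots,x)$ with $\xi$ in position $l$. Then
$$f'(x)\xi=\alpha(1-r(x))\xi+\alpha\sum_{l=1}^d\big[A_l\xi-(e^TA_l\xi)x\big],$$
and this vector again sums to zero. Since $e_j\in\Delta_1$, Lemma A.1 bounds each column sum of $A_l$ by $B(s)$. Lemma A.2 now gives
$$\|f'(x)\xi\|\le\alpha\big(1-r(x)+dB(s)\big)\|\xi\|.$$

Let $q=\alpha/\alpha_{\rm loc}=\alpha(1+\beta_{\rm loc})<1$. By the definition of $s^+$,
$$(1-s)\,\alpha\big(1-r(x)+dB(s)\big)=\alpha-s^++\alpha h(s)\le q-s^+\le q(1-s^+).$$
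Thus
$$\frac{\|f'(x)\xi\|}{1-s^+}\le q\,\frac{\|\xi\|}{1-s}. \tag{5}$$

Take $x_0\in\Delta_{s_c}$, set $s_0=s_c$, and let $s_{k+1}=s_k^+$ along the orbit. Applying (5) repeatedly gives
$$\|(f^k)'(x_0)\xi\|\le q^k\,\frac{1-s_k}{1-s_c}\,\|\xi\|\le2q^k\|\xi\|.$$
The set $\Delta_{s_c}$ is convex, so $f^k$ is $2q^k$-Lipschitz on it. This proves (a).

**Entering the region.** Assume $\beta>\beta_{\rm glob}$, take any $x_0\in\Delta$, and set $s_0=1$. As long as $s_k\ge s_c$, (3) and (4) give
$$s_{k+1}\le\big[1+\alpha(\beta_{\rm glob}-\beta)\big]s_k=(\alpha/\alpha_{\rm glob})s_k.$$
So the orbit reaches $\Delta_{s_c}$ in the stated number of steps. In particular, every fixed point lies in $\Delta_{s_c}$. This proves (b). ∎

## Appendix B. Proof of Theorem 3.2

We prove the following claim: *if $s_0\in(0,1)$ and $\min\{g(s_0),h(s_0)\}>\beta$, then some symmetric instance with uniform $v$ and the given profile has two fixed points in $\Delta_{s_0}$.* By (3), such an $s_0$ exists when $\beta<\beta_{\rm glob}$. When $\beta<\beta_{\rm loc}$, it can be taken below $s_c$, because $g>h$ there. So the claim implies the theorem.

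The construction has two competing families of indices, either of which can suppress the other.

**Step 1: choosing densities.** For a non-negative sequence $\gamma=(\gamma_0,\dots,\gamma_d)$, define $R_\gamma,g_\gamma,h_\gamma$ by the formulas of Section 3.1. We find $\gamma$ and $s^*\in(0,s_0)$ such that
$$0\le\gamma_k\le\delta_k,\qquad\gamma_d=1,\qquad g_\gamma-\beta\text{ changes sign at }s^*,\qquad h_\gamma(s^*)>\beta. \tag{6}$$

Let $g_j$ be $g$ with $\delta_0,\dots,\delta_{j-1}$ replaced by zero. Then $g_0=g$, $g_d(s)=s^{d-1}(1-s)$, and $g_j=g_{j+1}+\delta_ja_j$, where $a_j(s)=(1-s)b_j(s)/s$. For $j<d$, the rational function $\theta_j=(\beta-g_{j+1})/a_j$ tends to infinity as $s\uparrow1$, so it is not constant. Choose $s\in(0,s_0)$ with $\min\{g(s),h(s)\}>\beta$ and $\theta_j'(s)\ne0$ for all $j<d$. There are two cases.

- If $g_d(s)>\beta$, take $\gamma=(0,\dots,0,1)$. Since $g_d(0)=0$, the polynomial $g_d-\beta$ changes sign at some $s^*\in(0,s)$.
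- Otherwise $g_{j+1}(s)\le\beta<g_j(s)$ for some $j<d$. Take $s^*=s$ and $\gamma=(0,\dots,0,\theta_j(s),\delta_{j+1},\dots,\delta_d)$. Then $g_\gamma(u)-\beta=a_j(u)(\theta_j(s)-\theta_j(u))$ changes sign at $s^*$.

In the second case with $j=0$, we have $h_\gamma=h$, so $h_\gamma(s^*)>\beta$. In all other cases $\gamma_0=0$. The mean in (2) then exceeds one, so $h_\gamma(s^*)>g_\gamma(s^*)=\beta$. This proves (6).

**Step 2: choosing margins.** Define the generating function
$$\psi_s(u)=\frac1{R_\gamma(s)}\sum_kb_k(s)\gamma_ku^k.$$
It is increasing and strictly convex on $[0,1]$, with $\psi_s(0)\ge0$ and $\psi_s(1)=1$. By (2) and (6), $\psi_{s^*}'(1)>1$. So $\psi_{s^*}(u)-u$ has a negative minimum inside $(0,1)$. A point $z$ just to the left of the minimizer satisfies $\psi_{s^*}(z)<z$ and $\psi'_{s^*}(z)<1$.

By continuity, there are $\eta\in(0,1-z)$ and $0<s_1<s^*<s_2<s_0$ such that
$$\psi_s(1-\eta)-\psi_s(z)>1-z,\qquad\psi_s'(z)<1\qquad\text{for all }s\in[s_1,s_2], \tag{7}$$
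and $g_\gamma-\beta$ has strictly opposite signs at $s_1$ and $s_2$.

**Step 3: the feasible tuples.** Let $N\ge(d^2+1)/\delta_0$ be a large integer. There are two kinds of indices.

- The *ordinary* indices form a set $V$, divided into $N$ classes of equal size. The classes are labeled by $\mathbb Z_N$.
- The *hubs* are the pairs $(i,C)$, with a color $i\in\{0,1,2\}$ and a set $C\subseteq\mathbb Z_N$ of size at most $d$. Let $W_i$ be the set of hubs of color $i$.

Make the classes so large that the hubs have total mass at most $1/(dN)$ under the uniform vector $v$.

A hub $(i,C)$ *covers* a tuple if every ordinary entry of the tuple has its class in $C$. For $k<d$, let $N_k=\max\{0,\lfloor N\gamma_k\rfloor-d^2-1\}$. A $d$-tuple with exactly $k<d$ hub entries is *regular* if the classes of its ordinary entries sum to one of $0,\dots,N_k-1$ modulo $N$. A $d$-tuple is *good* if it is regular or is covered by one of its own entries. In particular, tuples consisting only of hubs are good.

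Fix $k<d$ entries, of which $k'$ are hubs, and draw the rest from $v$. The drawn entries are all ordinary except with probability at most $1/N$. Given that they are, the tuple is regular with probability $N_{k'}/N$. It is covered by one of its entries with probability at most $d^2/N$. Hence
$$\Pr(\text{good})=\gamma_{k'}+O(1/N),\qquad\Pr(\text{good})\le\max\{\gamma_{k'},(d^2+1)/N\}\le\delta_k. \tag{8}$$

**Step 4: the weights.** Consider an $m$-tuple $I$ with $k$ hub entries, of which $\ell$ have color 1 or 2. Set $E(I)=\ell$ if $\ell\ge2$ and these $\ell$ entries all have the same color. Set $E(I)=-\ell$ otherwise. With $\Lambda=nN$, define
$$T_I=\begin{cases}\Lambda^{k+E(I)}&\text{if deleting any one entry of }I\text{ leaves a good tuple},\\0&\text{otherwise.}\end{cases}$$
This tensor is symmetric, and every feasible tuple is good. Conversely, let $J$ be good and let $i$ be a hub that covers $J$. Such hubs exist in every color. Deleting an entry of $(i,J)$ leaves either $J$ or a tuple covered by its entry $i$, so $T_{i,J}>0$. Thus the feasible tuples are exactly the good ones. By (8), $(T,v)$ has the required profile.

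Let $\chi(J)=1$ if $J$ has an entry of color 1 and none of color 2. Let $\chi(J)=2$ in the reverse situation, and $\chi(J)=0$ otherwise. Suppose $J$ has $k$ hub entries, of which $\ell$ have color 1 or 2. The exponent of $\Lambda$ in a non-zero entry $T_{i,J}$ is as follows.

| Colors 1 and 2 in $J$ | $i\in W_{\chi(J)}$ | Any other $i$ |
|---|---|---|
| neither | $k+1$ | $k$ |
| exactly one of them | $k+\ell+2$ | at most $k+\ell+1$ |
| both | $k-\ell+1$ | $k-\ell$ |

Consequently, every feasible column of $P$ has mass at least $1-n/\Lambda=1-1/N$ on $W_{\chi(J)}$.

**Step 5: two fixed points.** Write $y(S)=\sum_{i\in S}y_i$, and consider the non-empty compact convex set
$$Y=\{y\in\Delta:\ y(V)\le1/N,\ \ y(W_1)\ge1-z,\ \ y(W_2)\le\eta\}.$$
For $(s,y)\in[s_1,s_2]\times Y$, put $x=(1-s)v+sy$ and $p_i=y(W_i)$.

Draw $J$ from $x$ as in Lemma A.1, and condition on exactly $k$ entries coming from $y$. Except with probability $O(1/N)$, these entries are hubs and the others are ordinary. Whichever hubs they are, $J$ is feasible with probability $\gamma_k+O(1/N)$, by (8) and $\gamma_d=1$. The entries from $y$ include color 1 and avoid color 2 with probability $(1-p_2)^k-(1-p_1-p_2)^k$, and symmetrically for color 2.

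It follows that $r(x)=R_\gamma(s)+O(1/N)$, where $R_\gamma(s)\ge s_1^d$. By Step 4, the vector $\hat y=Px^d/r(x)$ satisfies $\hat y(V)\le1/N$, and
$$\hat y(W_1)=\psi_s(1-p_2)-\psi_s(1-p_1-p_2)+O(1/N)\ge\psi_s(1-\eta)-\psi_s(z)-O(1/N),$$
$$\hat y(W_2)=\psi_s(1-p_1)-\psi_s(1-p_1-p_2)+O(1/N)\le\eta\,\psi_s'(z)+O(1/N).$$
The implied constants depend only on $d$ and $s_1$. By (7), $\hat y\in Y$ for all large $N$.

Next, let
$$G(s,y)=(1-s)r(x)-\beta s=s(g_\gamma(s)-\beta)+O(1/N).$$
For large $N$, there is a sign $\kappa=\pm1$ with $\kappa G(s_1,y)>0>\kappa G(s_2,y)$ for all $y\in Y$. Let $\Pi$ be the projection onto $[s_1,s_2]$. By Brouwer's theorem, the map
$$(s,y)\mapsto\big(\Pi(s+\kappa G(s,y)),\ \hat y\big)$$
has a fixed point. The signs exclude $s=s_1$ and $s=s_2$, so at this point $G=0$ and $y=\hat y$.

The equation $G=0$ gives $(\beta+r(x))(1-s)=\beta$ and $(\beta+r(x))s=r(x)$. Hence
$$(\beta+r(x))x=\beta v+r(x)y=\beta v+Px^d.$$
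So $x$ is a fixed point of $f$ in $\Delta_{s_0}$, and $x(W_1)-x(W_2)\ge s(1-z-\eta)>0$. Exchanging colors 1 and 2 preserves $T$ and $v$, and gives a different fixed point in $\Delta_{s_0}$. ∎

## Appendix C. Proof of Theorem 3.3

Given the past, $X_{t+1}$ has distribution $M(w_t)e_{X_t}$, where the stochastic matrix $M(x)$ is defined by
$$M(x)u=\alpha P(u,x,\dots,x)+\alpha\big(e^Tu-F(u,x,\dots,x)\big)x+(1-\alpha)(e^Tu)v.$$
Since $M(x)\ge(1-\alpha)ve^T$, it contracts vectors of sum zero by a factor $\alpha$. So it has a unique stationary vector $\pi(x)$. Both $\pi(x)$ and $Z(x)=(I-M(x)+\pi(x)e^T)^{-1}$ are smooth on $\Delta$. Let $\Phi_\tau$ be the semiflow of $\dot x=\pi(x)-x$ on $\Delta$. The point $x^*$ is an equilibrium. We first show that
$$\sup_{x\in\Delta}\|\Phi_\tau(x)-x^*\|\to0\qquad(\tau\to\infty). \tag{9}$$

**An invariant region.** Take a trajectory with $x(0)\in\Delta_{s(0)}$. Write $\pi=\pi(x)$ and $\rho=F(\pi,x,\dots,x)$, so that
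$$\pi=\alpha P(\pi,x,\dots,x)+\alpha(1-\rho)x+(1-\alpha)v. \tag{10}$$
Define $s(\tau)$ by
$$\dot s=\sigma-s,\qquad\sigma=\alpha[1-(1-\rho)(1-s)].$$
Both $s$ and $\sigma$ stay in $[0,1]$. With $z=x-(1-s)v$, equation (10) gives
$$\pi-(1-\sigma)v=\alpha P(\pi,x,\dots,x)+\alpha(1-\rho)z,\qquad\dot z=\alpha P(\pi,x,\dots,x)-[1-\alpha(1-\rho)]z.$$
The second identity shows that $z$ stays non-negative. Thus $x\in\Delta_s$ and $\pi\in\Delta_\sigma$ at all times.

Because $H$ is symmetric and affine in each argument,
$$H(\sigma,s,\dots,s)=R(s)+\frac{R'(s)}d\dot s,\qquad H(1,\sigma,s,\dots,s)=B(s)+\frac{B'(s)}{d-1}\dot s, \tag{11}$$
with $0\le R'/d\le1$. By Lemma A.1, the first expression bounds $\rho$. Substituting this bound in $\dot s=\alpha\rho(1-s)-(1-\alpha)s$ gives
$$\big[1-\alpha(1-s)R'(s)/d\big]\dot s\le\alpha s(g(s)-\beta).$$
The bracket lies in $[1-\alpha,1]$. Therefore $\dot s\le-\alpha(\beta-\beta_{\rm glob})s$ whenever $s\ge s_c$. So $\Delta_{s_c}$ is forward invariant, and all trajectories enter it within a bounded time.

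**Derivatives along a trajectory.** Now let $s(0)=s_c$, so that $s(\tau)\le s_c$. A variation $\xi$ of sum zero satisfies $\dot\xi=\zeta-\xi$, where $\zeta=\pi'(x)\xi$ also sums to zero. Differentiate (10), and apply Lemma A.2 to each of the $d$ arguments of $P$. The column sums are at most $B(s)$ for the first argument. For each other argument, they are at most the second expression in (11). Hence
$$\|\zeta\|\le\alpha B\|\zeta\|+\alpha\big[(d-1)B+B'\dot s+1-\rho\big]\|\xi\|.$$
The definition of $\sigma$ gives $\alpha(1-\rho)-1=-(\dot s+\alpha\beta)/(1-s)$. The upper right derivative of $\|\xi\|$ is therefore at most
$$\|\zeta\|-\|\xi\|\le\left[\phi(s)\dot s+\frac{\alpha(h(s)-\beta)}{(1-s)(1-\alpha B(s))}\right]\|\xi\|,\qquad\phi(s)=\frac{\alpha B'(s)-(1-s)^{-1}}{1-\alpha B(s)}.$$
The time integral of $\phi(s)\dot s$ is at most $C=\int_0^{s_c}|\phi|<\infty$. The other term in the bracket is at most $-\alpha(\beta-\beta_{\rm loc})$. Thus
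$$\|\xi(\tau)\|\le\exp\big(C-\alpha(\beta-\beta_{\rm loc})\tau\big)\|\xi(0)\|.$$
Since $\Delta_{s_c}$ is convex and contains $x^*$, this proves (9).

**From the equation to the surfer.** With $\epsilon_t=1/(n+t+1)$,
$$w_{t+1}=w_t+\epsilon_t\big(\pi(w_t)-w_t+U_t\big),\qquad U_t=e_{X_{t+1}}-\pi(w_t).$$
Write $M_t=M(w_t)$ and $Z_t=Z(w_t)$. The identity $Z(I-M)=I-\pi e^T$ gives
$$U_t=Z_t(e_{X_{t+1}}-M_te_{X_t})+Z_tM_t(e_{X_t}-e_{X_{t+1}}).$$
The first term is a bounded martingale difference, and $\sum\epsilon_t^2<\infty$. For the second, the matrices $\epsilon_tZ_tM_t$ tend to zero and have increments $O(t^{-2})$, so we may sum by parts. Thus $\sum_t\epsilon_tU_t$ converges almost surely.

Work on this event and fix $\tau>0$. For large $t$, let $t^-$ be the largest index with $\sum_{i=t^-}^{t-1}\epsilon_i\ge\tau$. Then $t^-\to\infty$ as $t\to\infty$. Between $t^-$ and $t$, the recursion is an Euler scheme for a Lipschitz vector field, and both its step sizes and its accumulated perturbations tend to zero. Gronwall's inequality gives $\|w_t-\Phi_\tau(w_{t^-})\|\to0$. Hence
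$$\limsup_t\|w_t-x^*\|\le\sup_{x\in\Delta}\|\Phi_\tau(x)-x^*\|.$$
Letting $\tau\to\infty$ and using (9) completes the proof. ∎

## Appendix D. Proofs for Section 4

**Corollary 4.1.** Here $R(s)=\delta+(1-\delta)s^d$ and $B(s)=\delta+(1-\delta)s^{d-1}$. The equation $ds_cB(s_c)=R(s_c)$ implies $(d-1)(1-\delta)s_c^d\le\delta$. Put $\varepsilon=dB(s_c)=R(s_c)/s_c$, so that $\varepsilon=O(\delta^{(d-1)/d})$. Then $\beta_{\rm loc}\le\varepsilon$, and for $s\ge s_c$,
$$0\le g(s)-s^{d-1}(1-s)=\frac{\delta(1-s^d)(1-s)}{s}\le\frac{\delta}{s_c}\le\varepsilon. \tag{12}$$
The maximum $c_m$ is attained at $(d-1)/d\ge s_c$. Hence $c_m\le\beta_{\rm glob}\le c_m+\varepsilon$.

For $m=3$, we get $s_c=\sqrt\delta/(1+\sqrt\delta)$. The quadratic $h$ increases up to $(1-2\delta)/(2-2\delta)$, which is at least $s_c$ when $\delta\le1/4$. So $\beta_{\rm loc}=h(s_c)=2\sqrt\delta/(1+\sqrt\delta)$. ∎

**Corollary 4.2.** In an $m$-partite tensor, the entries of a feasible tuple lie in distinct groups. If $y\in\Delta$ gives the groups masses $p_1,\dots,p_m$, then Maclaurin's inequality gives
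$$r(y)\le d!\sum_{i=1}^m\prod_{j\ne i}p_j\le\lambda_m.$$
In the expansion of $r((1-s)v+sy)$, the term with all entries from $y$ is therefore at most $\lambda_ms^d$. So (4) holds with $g$ replaced by
$$\tilde g(s)=g(s)-(1-\lambda_m)s^{d-1}(1-s).$$
The last paragraph of Appendix A then gives uniqueness and global geometric convergence whenever $\beta>\beta_{\rm loc}$ and $\beta>\max_{[s_c,1]}\tilde g$. By (12), $\beta>\lambda_mc_m+\varepsilon$ suffices. This proves (a).

For (b), we have $\beta=1/4$. At $\delta=1/49$, we have $s_c=1/8$ and
$$\tilde g(s)=\frac{(1-s^2)(1-s)}{49s}+\frac23s(1-s).$$
The first term is decreasing. So $\tilde g\le\frac9{64}+\frac8{75}<\frac14$ on $[\frac18,\frac15]$, and $\tilde g\le\frac{96}{1225}+\frac16<\frac14$ on $[\frac15,1]$. By continuity, $\max_{[s_c,1]}\tilde g<1/4$ also for $\delta$ slightly below $1/49$, and there $\beta_{\rm loc}<1/4$ as well. Any sparser instance also has such a profile.

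For (c), symmetrize the $N\times\dots\times N$ diagonal tensor of ones. The result consists of $N$ disjoint blocks of $m$ indices, and it is $2/(mN)$-sparse. Let $x$ spread mass $z$ evenly over one block and mass $1-z$ evenly over the others. A block of mass $p$ contributes $\lambda_mp^d$ to $Px^d$, spread evenly over that block. So $f(x)=x$ reduces to
$$\beta\Big(z-\frac1N\Big)=\lambda_mz(1-z)\left[z^{d-1}-\Big(\frac{1-z}{N-1}\Big)^{d-1}\right].$$
One solution is $z=1/N$. Suppose that $\beta<\lambda_mc_m$ and $N$ is large. Then the right side exceeds the left at $z=(d-1)/d$, and is smaller at $z=1$. This gives a second solution. ∎
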